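# On the Collapse of Multi-Class Maximum Margin Bayesian Networks with Many Weak Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number of samples at which maximum margin training of a Bayesian network classifier starts to return the uniform posterior. We consider a fixed number $K\ge3$ of classes, many weakly informative discrete features, and augmented naive Bayes graphs with bounded feature degree and no v-structures. There is a sharp threshold, possibly infinite, in the number of samples per class-conditional parameter. It depends neither on the graph nor on the margin parameter. For three equally likely classes and uninformative features it is about $12.40$. For symmetric classes with informative features and a finite threshold, test accuracy jumps. Just below the threshold every optimal network beats chance by a fixed amount, and above it every optimal network ties all classes on all inputs.

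## 1 MM PARAMETER LEARNING WITH MANY WEAK FEATURES

Maximum margin (MM) Bayesian networks, or MMBNs (Guo et al., 2005; Pernkopf et al., 2012), need not be Bayes consistent. Tschiatschek and Pernkopf (2013) show this with three classes of probabilities $0.4$, $0.3$, $0.3$ and no features. In their example, the uniform distribution has a better objective than every distribution that prefers the most likely class.

Once features are added, a small sample can be fitted with positive margin, and the uniform solution is no longer optimal. We ask how many samples it takes for that solution to return, and what happens to the classifier at that point.

### 1.1 Relation to Earlier Work

The MM objective uses the loss of Crammer and Singer (2001), whose inconsistency without a majority class is known (Liu, 2007). For two classes, Rifkin et al. (1999) characterize the data sets on which a support vector machine has zero weights, and Chang et al. (2026) give a population condition in fixed dimension. The relabelings of Section 2 are a multi-class, limiting form of the dual condition of Rifkin et al. The thresholds of Cover (1965) and Candès and Sur (2020) concern the opposite extreme, where the data are separable.

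The closest results in high dimension describe convex multi-class estimators for Gaussian features (Loureiro et al., 2021; Asgari et al., 2025; see also arXiv:2612.44434). Our problem differs in three ways:

- The sufficient statistics of a Bayesian network are discrete and dependent, and Gaussian predictions can fail for non-Gaussian designs (Yaakoubi et al., 2026).
- The MM optimum need not be unique.
- We must decide whether the optimum is exactly zero, which a description up to vanishing error does not settle.

We use the leave-one-out method (El Karoui, 2018) on an auxiliary problem. Its limiting equations have the form found by Loureiro et al. for Gaussian mixtures.

### 1.2 The Model

Fix $K\ge3$ and class probabilities $\pi_c>0$. The class $C$ is a parent of all features. The subgraph on the features has bounded degree, and the parents of every node are pairwise adjacent. Examples are naive Bayes and tree-augmented naive Bayes with a tree of bounded degree.

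Let $\mathrm P_0$ be a product distribution of the features, with one-dimensional probabilities bounded below by a positive constant. For each feature, choose a $\mathrm P_0$-orthonormal basis of functions containing the constant $1$. Let $\phi_1,\dots,\phi_d$ be the products of non-constant basis functions over all nonempty cliques of features. They are bounded, centered and orthonormal under $\mathrm P_0$. Their number $d$ is the number of free parameters of one class-conditional distribution. For $n$ binary features, $d=n$ for naive Bayes and $d=2n-1$ for a tree.

Put $a(\mathbf x)=(1,\phi_1(\mathbf x),\dots,\phi_d(\mathbf x))^T/\sqrt d$. The true distribution is

$$\mathrm P^*(\mathbf x|c)\propto \mathrm P_0(\mathbf x)\exp\big(m_c^Ta(\mathbf x)\big).\tag{1}$$

Here $m_c\in\mathbb R^{d+1}$ has zeroth entry $0$ and uniformly bounded entries, and $m_c^Tm_{c'}/d\to\Gamma_{cc'}$. Each feature is therefore weak, while the matrix $\Gamma$ measures their joint information. The network can represent (1).

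We draw $N$ independent samples $(c_i,\mathbf x_i)$ and write $a_i=a(\mathbf x_i)$. Throughout, $d\to\infty$ and $N/d\to\delta\in(0,\infty)$. "With high probability" (w.h.p.) means with probability tending to one.

### 1.3 The Objective

Let $\mathcal Z=\{v\in\mathbb R^K:\sum_cv_c=0\}$, let $\Pi$ be the orthogonal projection onto $\mathcal Z$, and put $f_c=\Pi e_c$. By the renormalization property (Wettig et al., 2003), the posteriors of strictly positive networks on our graphs are exactly the softmax functions of the scores

$$\theta^Ta(\mathbf x)=b+d^{-1/2}\sum_{j=1}^dw_j\phi_j(\mathbf x),\qquad b,w_j\in\mathcal Z .$$

The matrix $\theta$ has rows $w_0=\sqrt d\,b,\ w_1,\dots,w_d$. The uniform posterior is $\theta=0$. We write $|\cdot|$ for Euclidean and Frobenius norms, and set

$$\|\theta\|=|\theta|/\sqrt d,\qquad h_c(\theta)=\theta^Tm_c/d .$$

With $\ell_c(v)=\max_{c'\ne c}v_{c'}-v_c$, an MMBN maximizes

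$$\frac1N\sum_i\min\big(\gamma,-\ell_{c_i}(\theta^Ta_i)\big),\qquad\gamma>0.\tag{2}$$

Define the positively homogeneous function

$$F(\theta)=\frac1N\sum_i\ell_{c_i}(\theta^Ta_i).$$

The objective (2) is at most $-F$, with equality near $0$. Hence *the uniform posterior is optimal if and only if $F\ge0$ everywhere, and every optimum satisfies $F(\theta)\le0$.*

We use only these two facts. They also hold for the $\ell_1$-constrained linear program of Tschiatschek and Pernkopf (2013), whose feasible scores contain a neighborhood of $0$. They hold for the formulation of Guo et al. (2005) as well, which optimizes over $\gamma$. All results below apply to the three formulations.

## 2 OPTIMALITY OF THE UNIFORM POSTERIOR

### 2.1 The Threshold

Let $C\sim\pi$, and let $g$ be an independent standard Gaussian vector in $\mathcal Z$. Put $\mathcal Q_c=\operatorname{conv}\{e_{c'}-e_c:c'\ne c\}$. A *relabeling* is a random vector $q$, defined jointly with $(C,g)$, such that $q\in\mathcal Q_C$ and $\mathbb Eq=0$. Thus $q+e_C$ is a distribution over wrong labels that preserves the class probabilities on average. Write

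$$M=\mathbb E\,qg^T,\qquad S=\mathbb E\,qq^T,\qquad \bar q_c=\mathbb E[q\,1\{C=c\}].$$

These matrices act on $\mathcal Z$. Let $\delta^*$ be the infimum of all $\delta>0$ for which some relabeling satisfies

$$MM^T\succeq \frac S\delta+\sum_{c,c'}\Gamma_{cc'}\,\bar q_c\bar q_{c'}^T,\tag{3}$$

with $\inf\emptyset=\infty$. It depends only on $\pi$ and $\Gamma$.

**Theorem 1.** *Assume the model of Section 1.2.*

*(a) If $\delta<\delta^*$, then w.h.p. the uniform posterior is not optimal.*

*(b) If $\delta>\delta^*$, then w.h.p. the uniform posterior is optimal. If also $K\le5$, then w.h.p. it is the only optimal posterior.*

We make no claim at $\delta=\delta^*$.

### 2.2 The Three-Class Example

Take $\pi=(0.4,0.3,0.3)$ and $\Gamma=0$. Conditionally on $C\ne1$, the coordinate $u=q_1$ lies in $[0,1]$ and has mean $2/3$. Testing (3) on $f_1$ gives

$$\delta^*\ge\min_{0\le u\le1,\ \mathbb Eu=2/3}\ \frac{0.4+0.6\,\mathbb Eu^2}{(0.6\,\mathbb Eu\xi)^2},\tag{4}$$

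where $\xi$ is standard normal. For given $\mathbb Eu$ and $\mathbb Eu\xi$, the moment $\mathbb Eu^2$ is minimized by a clipped affine function of $\xi$, or by a step function in the limit. Numerical evaluation of the remaining one-parameter problem gives $16.70$.

To attain (4), let $\xi,\xi'$ be the two coordinates of $g$, and let $u(\xi)$ be the minimizer. Set $q=(u,-1,1-u)$ if $C=2$ and $q=(u,1-u,-1)$ if $C=3$. If $C=1$, choose $e_2-e_1$ or $e_3-e_1$ according to the sign of $\xi'$. In the coordinates $(q_1,q_2-q_3)$, both $M$ and $S$ are diagonal. The second coordinate satisfies (3) as soon as $\delta\ge1.6/(0.4\,\mathbb E|\xi'|)^2\approx15.71$. Consequently, $\delta^*\approx16.70$.

With $n$ uninformative binary features, the uniform solution of the example thus returns at about $16.7\,n$ samples for naive Bayes. For a bounded-degree tree it returns at about $33.4\,n$ samples.

### 2.3 Symmetric Classes

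In the *symmetric model*, $\pi$ is uniform and $\Gamma=\mu^2\Pi$ with $\mu\ge0$. Let $\mu_K$ be the expected maximum of $K-1$ independent standard normals. Let $q^\lambda$ be the Euclidean projection of $\lambda g$ onto $\mathcal Q_C$.

**Theorem 2.** *In the symmetric model, $\delta^*=\infty$ if $\mu\ge\mu_K$. If $\mu<\mu_K$, then*

$$\delta^*=\min_{0<\lambda<\infty}\frac{(K-1)\,\mathbb E|q^\lambda|^2}{\big((\mathbb E\,g^Tq^\lambda)^2-\mu^2\big)_+}<\infty,\tag{5}$$

*and for $\delta>\delta^*$ the uniform posterior is w.h.p. the only optimal one. For fixed $\mu$, we have $\delta^*\sim K/(2\log K)$ as $K\to\infty$.*

For $K=3$, let $\sigma$ be $\lambda\xi$ clipped to $[-1,1]$. Then (5) becomes

$$\delta^*=\min_{\lambda>0}\frac{2(3+\mathbb E\sigma^2)}{\big((\mathbb E\sigma\xi)^2-2\mu^2\big)_+},$$

which is about $12.40$ at $\mu=0$. It is finite for $\mu<\mu_3\approx0.564$, which covers limiting Bayes accuracies from $1/3$ to about $1/2$. For large $K$, collapse occurs with fewer samples than the network has parameters.

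**Theorem 3.** *Assume the symmetric model with $0<\mu<\mu_K$. There are $\alpha>0$ and $\delta_0<\delta^*$ such that, for every $\delta\in(\delta_0,\delta^*)$, w.h.p. every MMBN has test accuracy at least $1/K+\alpha$. For $\delta>\delta^*$, w.h.p. every MMBN ties all classes on all inputs, and has accuracy $1/K$ under random tie-breaking.*

The constant $\alpha$ does not shrink as $\delta\uparrow\delta^*$. An arbitrarily small percentage of additional training data therefore removes a fixed amount of accuracy.

## 3 ESTIMATES FOR THE SUFFICIENT STATISTICS

In all proofs we condition on labels whose frequencies tend to $\pi$. For random quantities, $O(\cdot)$ means a bound in every fixed $L^p$, uniformly in the indices. Call $j,l\ge1$ *neighbors* if $\phi_j$ and $\phi_l$ share a feature. This graph has bounded degree. Put $\zeta_c=m_c^Ta$, and let $A$ be the matrix with rows $a_i^T$.

**Lemma 1.** *Let $a=a(\mathbf X)$, where $\mathbf X$ has law $\mathrm P_0$ or $\mathrm P^*(\cdot|c)$.*

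*(a) For fixed $u$, the variable $u^Ta$ has sub-Gaussian norm $O(|u|/\sqrt d)$. Moreover, $\|A\|_{\rm op}=O(1)$, and $\|A\|_{\rm op}$ is below a constant w.h.p.*

*(b) For fixed $B$, we have $a^TBa=\operatorname{tr}B/d+O(\|B\|_{\rm op}/\sqrt d)$.*

*(c) Let $U,Y$ be vectors of fixed dimension with components $u^Ta$, where $|u|=O(\sqrt d)$. For the components of $U$, assume $u_0=0$ and $\max_j|u_j|=o(\sqrt d)$. In every joint weak limit under $\mathrm P_0$, the vector $U$ is Gaussian, and the residual of the linear regression of $Y$ on $U$ is independent of $U$. Limits under $\mathrm P^*(\cdot|c)$ are obtained by including $\zeta_c$ in $U$ and reweighting by $\exp(\zeta_c-\Gamma_{cc}/2)$.*

*Proof.* Under $\mathrm P_0$, the sub-Gaussian bound is the bounded differences inequality. Hence the likelihood ratio in (1) and its reciprocal are bounded in every $L^p(\mathrm P_0)$. By Cauchy–Schwarz, moment and tail bounds transfer to $\mathrm P^*(\cdot|c)$. Uniform integrability gives the last sentence of (c). The bounds on $A$ follow by the usual net argument for independent sub-Gaussian rows.

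For (b), the terms involving coordinate $0$ are covered by (a). Under $\mathrm P_0$, the covariance of $\phi_j\phi_l$ and $\phi_{j'}\phi_{l'}$ vanishes unless both $j'$ and $l'$ are within distance two of $\{j,l\}$. Thus $a^TBa$ has mean $\operatorname{tr}B/d$ and variance $O(|B|^2/d^2)$. For polynomials of bounded degree on a product space with atoms bounded below, every $L^p$ norm is at most a constant times the $L^2$ norm (O'Donnell, 2014, Chapter 10). This proves (b).

For (c) we use Stein's method for local dependence (cf. Baldi and Rinott, 1989). Write $Y=\text{const}+\sum_ly_l\phi_l/\sqrt d$. Let $Y_j'$ and $Y_j''$ collect the terms within distance one and two of $j$. Let $\sigma_j^2$ be the sum of $|y_l|^2/d$ over the terms of $Y''_j$. For bounded $f$ with two bounded derivatives,

$$f(Y)=f(Y-Y_j')+\nabla f(Y-Y_j'')^TY_j'+O(\sigma_j^2).$$

Now $\phi_j$ is independent of $Y-Y_j'$, and $\phi_jY_j'$ is independent of $Y-Y_j''$. Therefore

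$$\mathbb E_0\,\phi_jf(Y)=y_j^T\,\mathbb E_0\nabla f(Y)/\sqrt d+O(\sigma_j^2).$$

Multiply by $u_j/\sqrt d$ and sum. Since $\sum_j\sigma_j^2=O(1)$, we obtain

$$\mathbb E_0[Uf(Y)]=\operatorname{Cov}_0(U,Y)\,\mathbb E_0\nabla f(Y)+o(1).$$

Apply this with $Y$ replaced by the pair consisting of $U$ and the residual. The limiting characteristic function $\chi(s,t)$ of that pair satisfies $\nabla_s\chi=-\operatorname{Cov}(U)s\,\chi$. Solving this equation proves (c). □

Define

$$\operatorname{Osc}(\theta)=\frac1N\sum_i\ \max_{c,c'\ne c_i}(e_c-e_{c'})^T\theta^Ta_i .$$

**Lemma 2.** *Suppose all $\pi_c<1/2$. There is $\kappa>0$ such that for every $\delta\ge4$, w.h.p., $\operatorname{Osc}(\theta)\ge\kappa\|\theta\|/\delta$ for all $\theta$.*

*Proof.* Let $c_0$ be a least likely class. For $c\neq c_0$ we have $1-\pi_c-\pi_{c_0}\ge(1-\pi_c)/2>1/4$. So at least $N'=\lceil(1+\eta_0)d\rceil$ labels lie outside $\{c,c_0\}$, where $\eta_0>0$ depends only on $\pi$. By considering the vectors $\theta(e_c-e_{c_0})$, it suffices to show the following for a fixed set of $N'$ samples: w.h.p.,

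$$\Psi(u)=d^{-1}\sum_i|u^Ta_i|$$

is bounded below by a positive constant on the sphere $\|u\|=|u|/\sqrt d=1$. By Lemma 1(a), w.h.p. $\Psi$ has a bounded Lipschitz constant for $\|\cdot\|$. We split the sphere as in Rudelson and Vershynin (2008).

For fixed $u$, we have $\mathbb E_0(u^Ta)^2=1$ and a bounded fourth moment. The Paley–Zygmund inequality bounds $\mathrm P_0(|u^Ta|\ge1/2)$ from below. The same follows under each class, because the reciprocal likelihood ratio has bounded mean. Hence $\Pr(\Psi(u)\le\kappa_1)\le e^{-\kappa_1d}$ for some $\kappa_1>0$.

The unit vectors with at most $\rho d+1$ nonzero entries have a $\rho$-net of size $\exp(O(\rho\log(1/\rho))d)$. For a small fixed $\rho$, a union bound therefore handles all $u$ within distance $\rho$ of a vector of this sparsity.

For any remaining $u$, the entries with $j\ge1$ and $|u_j|\le\rho^{-1/2}$ form a vector of norm at least $\rho$. By Lemma 1(c), every weak limit of $u^Ta$ under $\mathrm P_0$ is a Gaussian of variance at least $\rho^2$ plus an independent variable. So for fixed $t>0$ and large $d$, uniformly in these $u$,

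$$\mathbb E_0\exp(-|u^Ta|/t)\le t/\rho .$$

Choose $\beta<1$ with $\beta(1+\eta_0)>1$. By Hölder's inequality, the same expectation is $O(t^\beta)$ under each class. Markov's inequality gives $\Pr(\Psi(u)\le t)\le(O(t^\beta))^{N'}$. A net of the remaining vectors, with mesh a small multiple of $t$, has size $(O(1/t))^{d+1}$. The union bound tends to zero for small $t$. □

## 4 A SMOOTHED PROBLEM

Fix $\tau>0$, $0\le\varepsilon<1/K$ and $r_1,\dots,r_K\in\mathcal Z$. Let

$$\psi_c(v)=(1-(K-1)\varepsilon)\,\tau\log\sum_{c'\ne c}e^{v_{c'}/\tau}+\varepsilon\sum_{c'\ne c}v_{c'}-v_c .$$

This function is convex, with bounded derivatives of orders one to three. Its gradient lies in $\mathcal Q_c^\varepsilon=\{q\in\mathcal Q_c:q_{c'}\ge\varepsilon\ \ \forall c'\ne c\}$. By convexity,

$$v^T\nabla\psi_c(v)\ge\psi_c(v)-\psi_c(0)\ge v^Tq'-\tau\log K\qquad\forall q'\in\mathcal Q_c^\varepsilon.\tag{6}$$

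Let $\hat\theta$ minimize

$$\sum_i\psi_{c_i}(\theta^Ta_i)-N\sum_cr_c^Th_c(\theta)+\tfrac12|\theta|^2.\tag{7}$$

Write $v_i=\hat\theta^Ta_i$, $q_i=\nabla\psi_{c_i}(v_i)$ and $D_i=\nabla^2\psi_{c_i}(v_i)$. Stationarity reads

$$\hat\theta=-\sum_ia_iq_i^T+\frac Nd\sum_cm_cr_c^T.\tag{8}$$

In this section $b,w_j,h_c$ refer to $\hat\theta$, and $\Omega=d^{-1}\sum_{j\ge1}w_jw_j^T$. Thus $\|\hat\theta\|^2=|b|^2+\operatorname{tr}\Omega$. For any random $q\in\mathcal Q_C$, define $M,S,\bar q_c$ as before, and

$$t_c=\bar q_c-r_c,\qquad\Lambda=\frac S\delta+\sum_{c,c'}\Gamma_{cc'}t_ct_{c'}^T .$$

For $V\succeq0$, let $T_c(z,V)$ be the unique solution $q$ of $q=\nabla\psi_c(z-Vq)$. It is obtained by minimizing $\psi_c(z+V^{1/2}x)+|x|^2/2$ over $x$. Its Jacobian in $z$ is $J=(I+DV)^{-1}D$, where $D=\nabla^2\psi_c(z-Vq)$, and $0\preceq J\preceq D$. Hence $T_c$ is monotone and Lipschitz in $z$. As $q$ is bounded, $T_c$ is also Lipschitz in $V$.

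### 4.1 Limiting Equations

**Lemma 3.** *Consider events whose probabilities do not tend to zero. Along a subsequence, one can choose outcomes in these events for which $b,h_c,\Omega$ converge, with the following property. For some $V\succ0$, the variables*

$$z=b+h_C+\Omega^{1/2}g,\qquad q=T_C(z,V),\qquad v=z-Vq$$

*and the limits satisfy*

$$b=-\delta\,\mathbb Eq,\qquad h_c=-\delta V\sum_{c'}\Gamma_{cc'}t_{c'},\qquad\Omega=\delta^2V\Lambda V,\tag{9}$$

$$(M+\Omega^{1/2}/\delta)(M+\Omega^{1/2}/\delta)^T=\Lambda,\tag{10}$$

$$|b|^2+\operatorname{tr}\Omega=-\delta\Big(\mathbb E\,v^Tq-\sum_cr_c^Th_c\Big).\tag{11}$$

*Proof.* By (8) and Lemma 1(a), $|\hat\theta|=O(\sqrt d)$.

*Step 1: removing a sample.* Delete the $i$th loss term from (7). Let $\theta^i$ be the minimizer of the reduced objective and $\mathcal H_i\succeq I$ its Hessian at $\theta^i$. Both are independent of $a_i$. Let $A_i$ be the linear map $q\mapsto a_iq^T$. The reduced objective has gradient $-A_iq_i$ at $\hat\theta$, so $|\hat\theta-\theta^i|$ is bounded by a constant.

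For $l\ne i$, Lemma 1(a) gives $A_l^T\mathcal H_i^{-1}A_i=O(d^{-1/2})$. By Taylor's formula, the reduced gradient at $\theta^i-\mathcal H_i^{-1}A_iq_i$ equals

$$-A_iq_i+\sum_{l\ne i}A_l\,O(1/d)=-A_iq_i+O(d^{-1/2}),$$

where we used $\|A\|_{\rm op}=O(1)$. Strong convexity yields, in Frobenius norm,

$$\hat\theta=\theta^i-\mathcal H_i^{-1}A_iq_i+O(d^{-1/2}).\tag{12}$$

So each row of $\hat\theta-\theta^i$ is $O(d^{-1/2})$, as is the change in the score of each sample $l\ne i$. The largest of these changes is $O(d^{-1/4})$. The full Hessian at $\hat\theta$ therefore satisfies

$$\mathcal H=\mathcal H_i+A_iD_iA_i^T+O(d^{-1/4})\tag{13}$$

in operator norm.

Let $V$ be $1/d$ times the sum of the $d+1$ diagonal blocks of $\mathcal H^{-1}$, and define $V_i$ from $\mathcal H_i$ in the same way. The middle term in (13) has bounded rank, so $V_i=V+O(d^{-1/4})$. Lemma 1(b) then gives $A_i^T\mathcal H_i^{-1}A_i=V+O(d^{-1/4})$. With $z_i=(\theta^i)^Ta_i$, equation (12) implies

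$$v_i=z_i-Vq_i+O(d^{-1/4}),\qquad q_i=T_{c_i}(z_i,V)+O(d^{-1/4}).\tag{14}$$

By (13) and the Woodbury identity, $A_i^T\mathcal H^{-1}A_i=V(I+D_iV)^{-1}+O(d^{-1/4})$. Summing the diagonal blocks in $I=\mathcal H^{-1}+\sum_i\mathcal H^{-1}A_iD_iA_i^T$ gives

$$I=V\Big(I+\frac1d\sum_i(I+D_iV)^{-1}D_i\Big)+O(d^{-1/4}).\tag{15}$$

*Step 2: no weight is large.* We show that $\max_{j\ge1}|w_j|/\sqrt d\to0$ in probability. Reveal the samples one at a time. By Step 1, the martingale differences of $w_j$ are $O(d^{-1/2})$. Burkholder's inequality gives $w_j=\bar w_j+O(1)$, where $\bar w_j=\mathbb Ew_j$. It remains to bound the means.

Fix an integer $R$ and an index $j_0\ge1$. Since $\sum_j|\bar w_j|^2=O(d)$, some ball $\mathcal B$ around $j_0$ in the neighbor graph, of radius at most $R$, has an outer boundary $\partial\mathcal B$ with $\sum_{\partial\mathcal B}|\bar w_j|^2=O(d/R)$. Put $\xi_i=\sum_{j\in\mathcal B}a_{ij}\bar w_j$. Let $z_i'$ consist of the terms of $z_i$ with indices outside $\mathcal B\cup\partial\mathcal B$.

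By Lemma 1(a), $\xi_i=O(1)$ and $z_i=\xi_i+z_i'+O(R^{-1/2})+o(1)$ in $L^2$. The constants in these $O$-terms do not depend on $R$. Consequently,

$$\begin{aligned}\mathbb E\,\xi_i^Tq_i&\overset{(a)}{\ge}\mathbb E\,\xi_i^TT_{c_i}(\xi_i+z_i',V_i)-O(R^{-1/2})-o(1)\\&\overset{(b)}{\ge}\mathbb E\,\xi_i^TT_{c_i}(z_i',V_i)-O(R^{-1/2})-o(1)\\&\overset{(c)}{\ge}-O(R^{-1/2})-o(1),\end{aligned}$$

where (a) is by (14) and (b) by monotonicity. For (c), note that $\xi_i$ depends on boundedly many features of sample $i$, on which $z_i'$ and $V_i$ do not depend. Given all other data, these features have law $\mathrm P_0$ up to a factor $1+o(1)$, by (1). Under $\mathrm P_0$, the variable $\xi_i$ is centered.

By (8), $\sum_{\mathcal B}|\bar w_j|^2=-\sum_i\mathbb E\,\xi_i^Tq_i+o(d)$. Hence $|\bar w_{j_0}|^2/d\le O(R^{-1/2})+o(1)$, uniformly in $j_0$. Letting $R\to\infty$ proves the claim.

*Step 3: the empirical law.* Put $\zeta^i=(m_c^Ta_i)_c$. By Step 2 and Lemma 1(c), the conditional law of $(z_i,\zeta^i)$ given the other samples is asymptotically Gaussian, with

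$$\mathbb Ez=b+h_{c_i},\quad\mathbb E\zeta_c=\Gamma_{cc_i},\quad\operatorname{Cov}z=\Omega,\quad\operatorname{Cov}(z,\zeta_c)=h_c,\quad\operatorname{Cov}\zeta=\Gamma.\tag{16}$$

Here we used that replacing $\theta^i$ by $\hat\theta$ changes $b,h_c,\Omega$ by $O(d^{-1/2})$.

For a bounded Lipschitz $f$, let $X_i$ be $f(c_i,z_i,\zeta^i)$ minus its conditional mean given the other samples. Removing a further sample $l$ changes $\theta^i$ by a bounded matrix independent of $a_i$, and so changes $X_i$ by $O(d^{-1/2})$. The modified variable does not depend on sample $l$ and is therefore orthogonal to $X_l$. Thus $\mathbb EX_iX_l=O(d^{-1/2})$, and $N^{-1}\sum_iX_i\to0$ in probability.

*Step 4: the limit.* Choose outcomes in the given events for which $\|\hat\theta\|$ and the empirical second moments of $z_i,\zeta^i$ stay bounded. Require also that the averaged errors of Steps 1 and 3 tend to zero, for a countable convergence-determining family of functions $f$. Pass to a subsequence on which $b,h_c,\Omega,V$ converge.

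The empirical law of $(c_i,z_i,\zeta^i)$ then converges to the Gaussian mixture described by (16). Averages of continuous functions of linear growth converge too. With $\bar J=\mathbb EJ$, equation (15) gives $V=(I+\delta\bar J)^{-1}$. From (8),

$$b=-\delta\,\mathbb Eq,\qquad h_c=-\delta\,\mathbb E\,q\zeta_c+\delta\sum_{c'}\Gamma_{cc'}r_{c'},\qquad\Omega=-\delta\,\mathbb E\,q(v-b)^T+\delta\sum_cr_ch_c^T .$$

The first equation and the trace of the third give (11). Gaussian integration by parts gives

$$\mathbb E\,q\zeta_c=\sum_{c'}\Gamma_{cc'}\bar q_{c'}+\bar Jh_c,\qquad\mathbb E\,q(v-b)^T=\sum_c\bar q_ch_c^T+\bar J\Omega-SV,$$

and substitution yields (9). It also gives $M=\bar J\Omega^{1/2}$. Hence $M+\Omega^{1/2}/\delta=V^{-1}\Omega^{1/2}/\delta$, which proves (10). □

### 4.2 Lower Bounds from Relabelings

**Lemma 4.** *Let $q'\in\mathcal Q_C^\varepsilon$ be a relabeling whose matrices satisfy $M'M'^T\succeq\Lambda'$. For every $\eta>0$, w.h.p.,*

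$$F(\theta)\ge\sum_cr_c^Th_c(\theta)+\varepsilon\operatorname{Osc}(\theta)-\eta\|\theta\|\qquad\forall\theta.\tag{17}$$

*Proof.* Take a limit from Lemma 3. Realize it on the probability space of $(C,g',q')$ by setting $g=Og'$, with an orthogonal matrix $O$ to be chosen. Put

$$\Lambda^\times=\mathbb E\,qq'^T/\delta+\sum_{c,c'}\Gamma_{cc'}t_c\,t_{c'}'^{\,T}.$$

The block matrix with diagonal blocks $\Lambda,\Lambda'$ and off-diagonal block $\Lambda^\times$ is positive semidefinite. So $\Lambda^\times=\Lambda^{1/2}B\Lambda'^{1/2}$ with $\|B\|_{\rm op}\le1$. Writing $\|\cdot\|_*$ for the nuclear norm, we have

$$\begin{aligned}\tau\log K-\frac{|b|^2+\operatorname{tr}\Omega}{\delta}&\overset{(a)}{\ge}\mathbb E\,v^Tq'-\sum_cr_c^Th_c\\&\overset{(b)}{=}\operatorname{tr}(M'^T\Omega^{1/2}O)-\delta\operatorname{tr}(V\Lambda^\times)\\&\overset{(c)}{\ge}\|M'^T\Omega^{1/2}\|_*-\delta\|\Lambda'^{1/2}V\Lambda^{1/2}\|_*\\&\overset{(d)}{=}\|M'^T\Omega^{1/2}\|_*-\|\Lambda'^{1/2}\Omega^{1/2}\|_*\ \overset{(e)}{\ge}\ 0,\end{aligned}$$

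where (a) is by (6) and (11), (b) by (9) and $\mathbb Eq'=0$, and (c) by the best choice of $O$. Step (d) uses $\Omega=\delta^2V\Lambda V$. Step (e) uses the hypothesis and operator monotonicity of the square root.

By Lemma 3, it follows that $\|\hat\theta\|^2\le2\delta\tau\log K$ w.h.p. Since $q_i\in\mathcal Q^\varepsilon_{c_i}$, equation (8) gives for every $\theta$

$$F(\theta)-\varepsilon\operatorname{Osc}(\theta)\ge\frac1N\sum_iq_i^T\theta^Ta_i=\sum_cr_c^Th_c(\theta)-\frac{\langle\hat\theta,\theta\rangle}N .$$

The hypothesis does not involve $\tau$. Choosing $\tau$ small proves (17). □

## 5 PROOF OF THEOREM 1

### 5.1 Below the Threshold

Suppose the probability that $F\ge0$ everywhere does not tend to zero. Take $\varepsilon=0$ and all $r_c=0$. On this event, (6) and (8) give

$$\|\hat\theta\|^2=-\frac1d\sum_iv_i^Tq_i\le\frac Nd\big(\tau\log K-F(\hat\theta)\big)\le\frac Nd\,\tau\log K .$$

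Apply Lemma 3 for each $\tau$, and let $\tau\to0$. Then $b\to0$ and $\Omega\to0$. The laws of $(C,g,q)$ are tight and $q$ is bounded, so these laws converge along a subsequence, together with $M,S,\bar q_c$. By (9), the limit has $\mathbb Eq=0$. By (10), it satisfies (3) with equality. Hence $\delta\ge\delta^*$, which proves (a).

### 5.2 Above the Threshold

First, for any relabeling,

$$MM^T\succeq S/\delta\quad\Longrightarrow\quad\delta\ge4\ \text{ and }\ \pi_c<1/2\ \ \forall c.\tag{18}$$

To see this, put $u=q_c1\{C\ne c\}\in[0,1]$, so that $\mathbb Eu=\pi_c$. Testing on $f_c$ gives

$$|\mathbb Eug|^2\ge(\pi_c+\mathbb Eu^2)/\delta\ge2\,\mathbb Eu^2/\delta.$$

Since $u\ge0$, Cauchy–Schwarz against the positive part of a standard normal gives $|\mathbb Eug|^2\le\mathbb Eu^2/2$. Hence $\delta\ge4$. If $\pi_c\ge1/2$, then $u=1\{C\ne c\}$ and $\mathbb Eug=0$, a contradiction.

Now let $q$ satisfy (3) at some $\delta'<\delta$. Consider the Markov chain that moves from $c$ to $c'\ne c$ with probability $\mathbb E[q_{c'}|C=c]$. It has the positive stationary distribution $\pi$, so its states split into closed irreducible blocks.

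*One block.* If $u\in\mathcal Z$ and $u^Tq=0$ almost surely, then $u$ is harmonic for the chain, hence constant, hence zero. Thus $S\succ0$, and (3) is strict at $\delta$.

Since all $\pi_c<1/2$, there is a symmetric matrix with row sums $\pi$, zero diagonal and positive off-diagonal entries. To construct it, first give each pair a small weight. Then lay out the remaining masses as arcs of a circle and match antipodal points. Its normalized rows define a relabeling $q^\circ$ with $q_c^\circ>0$ for all $c\ne C$.

Mixing a small amount of $q^\circ$ into $q$ preserves (3) and gives a relabeling in $\mathcal Q_C^\varepsilon$ for some $\varepsilon>0$. Lemma 4 with $r_c=0$ and Lemma 2 show that w.h.p. $F(\theta)>0$ for all $\theta\ne0$. So the uniform posterior is the only optimal one.

*Several blocks.* Let $\mathcal B$ be a block. Condition on $C\in\mathcal B$, and test (3) on vectors supported on $\mathcal B$. Replace $g$ by its coordinates in a subspace of dimension $|\mathcal B|-1$ that contains the row space of the conditional matrix $M$. This gives (3) for the classes in $\mathcal B$, with probabilities $\pi_c/\pi(\mathcal B)$ and ratio $\delta'\pi(\mathcal B)$.

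The proof of (18) also applies to two classes, so $|\mathcal B|\ge3$. The samples with labels in $\mathcal B$ have ratio $\delta\pi(\mathcal B)$. By the one-block case, w.h.p.,

$$\sum_{i:\,c_i\in\mathcal B}\ \max_{c\in\mathcal B\setminus\{c_i\}}(e_c-e_{c_i})^T\theta^Ta_i\ge0\qquad\forall\theta .$$

Summing over the blocks gives $F\ge0$. Several blocks require $K\ge6$, which completes (b). □

## 6 PROOF OF THEOREM 2

*Proof.* Let $q$ satisfy (3), and write $\Lambda$ for its right-hand side. Rotate $g$ so that $M$ is symmetric and positive semidefinite. Then $\operatorname{tr}M\ge\operatorname{tr}\Lambda^{1/2}$. Replacing $q$ by $\mathbb E[q|C,g]$ preserves this inequality.

The left-hand side is linear in $q$. The right-hand side is convex, being the nuclear norm of an operator that depends linearly on $q$. Both are invariant under permutations of the classes. By averaging, we may therefore assume that $q$ is an equivariant function of $(C,g)$.

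For equivariant $q$, the matrices $M$ and $S$ are multiples of the identity on $\mathcal Z$, and $\bar q_c=-f_c/(K-1)$. When $\mathbb E\,g^Tq\ge0$, both the trace inequality and (3) reduce to

$$(\mathbb E\,g^Tq)^2\ge\mu^2+(K-1)\,\mathbb E|q|^2/\delta.\tag{19}$$

Since $\mathbb E\,g^Tq\le\mu_K$, this is impossible for $\mu\ge\mu_K$.

Let $\mu<\mu_K$. Each $q^\lambda$ is an equivariant relabeling. As $\lambda$ runs through $[0,\infty]$, the value $\mathbb E\,g^Tq^\lambda$ runs continuously from $0$ to $\mu_K$. The value $\mu_K$ is attained only by $q^\infty$, which selects the wrong class with the largest $g_c$. If $\mathbb E\,g^Tq=\mathbb E\,g^Tq^\lambda$ with $\lambda<\infty$, then $|q^\lambda-\lambda g|\le|q-\lambda g|$ implies $\mathbb E|q^\lambda|^2\le\mathbb E|q|^2$. So $\delta^*$ is the minimum in (5) taken over $\lambda\in(0,\infty]$.

The endpoint $\lambda=\infty$ is not optimal. Modify $q^\infty$ by splitting its weight equally whenever the two largest wrong coordinates of $g$ differ by at most $\eta$. This lowers $\mathbb E|q|^2$ by an amount of order $\eta$, and lowers $\mathbb E\,g^Tq$ by $O(\eta^2)$. This proves (5). An equivariant relabeling has one block, so uniqueness follows from Section 5.2.

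Finally, $|q|^2\ge1$ and $\mu_K\le\sqrt{2\log K}$ give the asymptotic lower bound. For the upper bound, spread the weight equally over the $\lceil\log K\rceil$ largest wrong coordinates of $g$. Then $\mathbb E|q|^2\to1$ and $\mathbb E\,g^Tq\sim\sqrt{2\log K}$. □

## 7 PROOF OF THEOREM 3

*Proof.* The case $\delta>\delta^*$ follows from Theorem 2. For $\delta<\delta^*$, w.h.p. every optimum is nonzero, by Theorem 1. Scaling does not change the classifier, so it suffices to consider all $\theta$ with $\|\theta\|=1$ and $F(\theta)\le0$. Put $H=\sum_ch_c(\theta)f_c^T$, a bounded matrix on $\mathcal Z$. We show that $H$ is close to a positive multiple of the identity.

Let $q^*=q^\lambda$ attain (5). It has $M=m_*I$ and $S=s_*I$, where $m_*>0$ and

$$m_*^2-s_*/\delta^*=\rho^2,\qquad\rho=\mu/(K-1)>0.$$

Suppose that a relabeling $q\in\mathcal Q^\varepsilon_C$ has the same $\bar q_c$ as $q^*$, and that a matrix $Y$ on $\mathcal Z$ satisfies

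$$MM^T-S/\delta^*\succ YY^T.\tag{20}$$

Take $r_c=(Y-\rho I)f_c/\mu$. Then $t_c=-Yf_c/\mu$ and $\Lambda=S/\delta+YY^T$. Lemma 4 therefore applies for all $\delta$ close enough to $\delta^*$. It gives, w.h.p. and for all $\theta$ under consideration,

$$\langle Y-\rho I,H\rangle/\mu+\varepsilon\operatorname{Osc}(\theta)\le o(1).\tag{21}$$

*The trace of $H$.* Take $Y=0$, and mix a small fixed amount of the center of $\mathcal Q_C$ into $q^*$. Since $\rho>0$, condition (20) holds with some $\varepsilon>0$. By (18), Lemma 2 applies. Hence (21) gives $\operatorname{tr}H\ge\beta$, where $\beta>0$ is the same for all $\delta$ close to $\delta^*$.

*The shape of $H$.* Let $y,c,c'$ be distinct classes and put $u=e_c-e_{c'}$. For $|\eta|\le1/K$, set

$$q=q^*+\eta\,u\,\operatorname{sign}(f_y^Tg)\,1\{C=y,\ q_c^*\ge1/K,\ q^*_{c'}\ge1/K\}.$$

Given $C=y$, the projection $q^*$ depends only on the part of $g$ orthogonal to $f_y$. So the sign is independent of $q^*$, and $q$ is a relabeling with the same class means. The event in the indicator has positive probability, since $\lambda<\infty$. Consequently, for some $p>0$,

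$$M=m_*I+\eta p\,uf_y^T,\qquad S=s_*I+O(\eta^2).$$

For a large constant $L$ and small $\eta\ne0$, condition (20) holds with

$$Y=(\rho-L\eta^2)I+\eta\,\frac{m_*p}{\rho}\,uf_y^T .$$

Apply (21) with $\varepsilon=0$ and both signs of $\eta$. This gives $|(e_c-e_{c'})^THf_y|=O(|\eta|)$.

If all these linear forms vanish, then every $f_y$ is an eigenvector of $H$. Since $\sum_yf_y=0$ is the only linear relation among the $f_y$, the eigenvalues agree. In finite dimension it follows that $H$ is within $O(|\eta|)$ of a multiple of $I$. Thus, for any $\omega>0$ and all $\delta$ close enough to $\delta^*$, w.h.p.,

$$|H-\nu I|\le\omega,\qquad\nu=\frac{\operatorname{tr}H}{K-1}\ge\frac\beta{K-1}.\tag{22}$$

*The accuracy.* Take any sequence of such $\theta$, and apply Lemma 1(c) with $U=(\zeta_c)_c$. Along a subsequence, the score of a new sample from class $y$ converges in law to

$$z+H(g/\mu+f_y).$$

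Here $z$ is independent of $g$, its law does not depend on $y$, and $\mathbb E|z|^2\le1$. Let $\mathcal R_y$ be the open set of scores whose unique maximum is at $y$. The lower limit of the accuracy is at least

$$\operatorname{Acc}(z,H)=\frac1K\sum_y\Pr\big(z+H(g/\mu+f_y)\in\mathcal R_y\big).$$

Suppose $H=\nu I$ with $\nu>0$. Then $z+\nu g/\mu$ has a positive density on $\mathcal Z$. The sets $\mathcal R_y$ partition $\mathcal Z$ up to a null set, and each $\mathcal R_y-\nu f_y$ contains $\mathcal R_y$ together with a further set of positive measure. Hence $\operatorname{Acc}(z,\nu I)>1/K$.

The function $\operatorname{Acc}$ is lower semicontinuous in $H$ and the law of $z$. The laws with $\mathbb E|z|^2\le1$ form a weakly compact set, and $\nu$ lies in a fixed compact subset of $(0,\infty)$. So there are $\alpha,\omega>0$ such that (22) implies $\operatorname{Acc}(z,H)\ge1/K+2\alpha$. Choosing $\delta_0$ for this $\omega$ completes the proof. □
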